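# The Price of Level Walking: Sharp Limits on Embedding the Linear Inverted Pendulum via Hybrid Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered walking controller encodes a reduced-order model (ROM) in an invariant manifold of the robot and tracks that manifold. Esteban, Cohen, Ghansah and Ames state that a stable ROM, a small step-to-step discrepancy and fast tracking together give a stable gait. We determine how much of this survives for the linear inverted pendulum, whose center of mass stays level. For planar point-foot bipeds with rigid impacts inside a friction cone, a level gait lands at zero speed, and no locally Lipschitz feedback makes it exponentially stable. We then study smooth, nondegenerate families of embeddings that approach level walking with landing speed $\nu$. For a standard control Lyapunov function, the required tracking rate is of exact order $\log(1/\nu)$. The best margin against errors in the impact model is $\Theta(\nu)$ for the high-gain controllers of that function. It is $\Theta(\sqrt\nu)$ over all $C^2$ feedbacks that keep the manifold invariant, and it is unbounded once invariance is dropped. We construct such a family, with zero discrepancy, for a five-link biped with light legs and short steps. Under input-output linearization its level member is Lyapunov unstable at all sufficiently high gains, which contradicts the stated theorem.

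## I. Introduction

The linear inverted pendulum (LIP) [2] and its hybrid version (HLIP) [3] owe their simplicity to one assumption: the center of mass moves at constant height. Hybrid zero dynamics (HZD) [4] instead works with the full-order model (FOM), which it confines to an invariant manifold. Esteban et al. [1] combine the two. Their Theorem 2 encodes an exponentially stable ROM in a hybrid invariant manifold, and tracks the manifold at rate $1/\varepsilon$ with a rapidly exponentially stabilizing control Lyapunov function (RES-CLF). It asserts exponential input-to-state stability for all small $\varepsilon$, with the step-to-step discrepancy $\mathbf d$ between ROM and HZD as the input. Their case study commands a constant center-of-mass height.

The established results that lift stability from a manifold or a Poincaré map to the FOM [5]–[7] require the foot to meet the ground transversally. This hypothesis is absent from [1]. It is usually harmless, but we show that a level embedding cannot satisfy it. We then measure what it costs to come close.

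Several ingredients are known. With holonomic constraints, constant height rules out exponential stability of the zero dynamics [8]. Momentum-dependent constraints [9], [10] and foot placement [11] are more flexible, and our zero dynamics will be exponentially stable. The obstruction studied here lies off the manifold. Impact-free gaits have been designed on purpose and stabilized in simulation with impulsive inputs [12], which are outside our class of feedbacks. The square-root singularity at grazing contact, and its effect on stability, are due to Nordmark and Fredriksson [13], [14]. We adapt that mechanism in Theorem 2(a). We also use saltation matrices [15], and we build manifolds from families of trajectories as in [16].

We first prove that no locally Lipschitz feedback exponentially stabilizes a level gait of a planar point-foot biped (Theorem 1). For nondegenerate families with landing speed $\nu$, we then locate the gain threshold that [1], [5], [6] leave unspecified (Theorem 2). Our main result gives the exact order of the best robustness margin for three nested classes of controllers (Theorem 3). It shows that keeping the embedded ROM invariant has a cost that no gain removes. To our knowledge, no such lower bounds were known. Finally, we realize the hypotheses on a five-link biped with $\mathbf d\equiv0$ (Theorem 4).

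All results are local and concern the rigid hybrid model. We check contact constraints on nominal gaits only, and we do not bound the basins of the controllers we construct.

## II. Preliminaries

**Notation:** $\|\mathbf x\|_{\mathcal O}$ is the distance from $\mathbf x$ to a set $\mathcal O$, and $\mathbf i,\mathbf j$ are the standard basis of $\mathbb R^2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $\nu$, $\varepsilon$ or the feedback. Feedbacks are static, defined near the gait, and $C^2$, except in Theorem 1.

### A. Full-Order Model

We use the model of [4]: a planar tree of $n$ rigid links with total mass $m$, two identical legs, point feet and a motor at every joint. The state is $\mathbf x=(\mathbf q,\dot{\mathbf q})$ with $\mathbf q=(q_1,\mathbf q_a)$. Here $q_1$ is the clockwise absolute angle of the stance link and $\mathbf q_a$ lists the joint angles.

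Relative to the stance foot, the center of mass is at $(p,p_z)$. The swing foot is at $(\ell,h)$ and has velocity $\mathbf v=(\dot\ell,\dot h)$. With $\mathbf D$ the mass matrix, the angular momentum about the stance foot obeys

$$\sigma=D_{11}\dot q_1+\mathbf D_{1a}\dot{\mathbf q}_a,\qquad \dot\sigma=mgp.\tag{1}$$

Every smooth curve satisfying (1) is a solution for suitable torques. The unactuated state is $\mathbf z=(q_1,\sigma)$.

Impacts occur on $\mathcal S=\{h=0,\ \ell>0\}$. An impulse $\mathbf F$ stops the swing foot:

$$\mathbf v=-\mathbf W(\mathbf q)\mathbf F,\qquad m(\dot p_z^+-\dot p_z^-)=F_2,\tag{2}$$

where $\mathbf W\succ0$ is the inverse inertia of the free robot at that foot. Let $R$ swap the legs. The reset map, extended off $\mathcal S$ by the same formula, has the form

$$\boldsymbol\Delta(\mathbf x)=\big(R(\mathbf q),\ DR\,\dot{\mathbf q}+\boldsymbol\Lambda(\mathbf q)\mathbf v\big),\qquad \sigma\circ\boldsymbol\Delta=\sigma-mh\dot p+m\ell\dot p_z.\tag{3}$$

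The second identity is conservation of angular momentum about the landing foot.

**Definition 1.** Fix a friction coefficient $\kappa>0$. A *gait* is a smooth solution $\mathbf x^*(t)$, $t\in[0,T]$, that traces an embedded arc $\mathcal O$ from $\mathbf x^+$ to $\mathbf x^-\in\mathcal S$ and satisfies:

- $\boldsymbol\Delta(\mathbf x^-)=\mathbf x^+$, $\sigma(\mathbf x^-)\ne0$, and $h>0$ on $(0,T)$;
- the ground force is nonzero and, like the impulse, lies in the cone $|F_1|\le\kappa F_2$.

Its *landing speed* is $\nu=-\dot h(\mathbf x^-)$. It is *level* if $p_z$ is constant.

A feedback *generates* the gait if $\mathbf x^*$ is a closed-loop solution. We evaluate $\nabla h$ and $D\boldsymbol\Delta$ at $\mathbf x^-$, and write

$$\ell^-=\ell(\mathbf x^-),\quad \mathbf f^+=\dot{\mathbf x}^*(0),\quad \mathbf f^-=\dot{\mathbf x}^*(T),\quad \mathbf w=D\boldsymbol\Delta\,\mathbf f^--\mathbf f^+ .$$

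The vector $\mathbf w$ is the state error caused by landing late. Note that $\nabla h\neq0$, since $|\partial h/\partial q_1|=\ell^-$.

### B. Embeddings

**Definition 2.** An *embedding* of a gait is a smooth output $\mathbf y=\mathbf q_a-\boldsymbol\psi(\mathbf z)$ that vanishes on $\mathcal O$ and has these properties.

1. $\mathcal I:=D_{11}+\mathbf D_{1a}\boldsymbol\psi_{q_1}\ne0$ on $\mathcal O$, where subscripts on $\boldsymbol\psi$ denote partial derivatives.
2. Near $\mathbf x^-$, the manifold $\mathcal M=\{\mathbf y=\dot{\mathbf y}=0\}$ meets $\mathcal S$ in a smooth curve $\Gamma$ that is not tangent to $\mathbf f^-$.
3. $\boldsymbol\Delta(\Gamma)\subset\mathcal M$, and the return map on $\Gamma$ has derivative $\lambda\in(-1,1)$ at $\mathbf x^-$.

Put $\mathbf Y=(\mathbf y,\dot{\mathbf y})$. By (1),

$$\sigma=\mathcal I\dot q_1+\mathbf D_{1a}(\dot{\mathbf y}+\boldsymbol\psi_\sigma\, mgp).\tag{4}$$

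So $(\mathbf Y,\mathbf z)$ are coordinates near $\mathcal O$, and $\mathcal M$ is a graph over $\mathbf z$, as in [1]. Since $\mathcal I\neq0$, the torques can assign $\ddot{\mathbf y}$ freely.

For $\varepsilon\in(0,1)$, let $\mathbf k_\varepsilon$ be the feedback that imposes $\ddot{\mathbf y}=-3\dot{\mathbf y}/\varepsilon-2\mathbf y/\varepsilon^2$. Under it, the function

$$V_\varepsilon=\|\dot{\mathbf y}+\mathbf y/\varepsilon\|^2+\|\dot{\mathbf y}+2\mathbf y/\varepsilon\|^2$$

satisfies $\dot V_\varepsilon\le-2V_\varepsilon/\varepsilon$. Hence $V_\varepsilon$ is an RES-CLF [6]. An *RES-CLF controller* will mean any feedback that satisfies this inequality near $\mathcal O$. For such a controller, the variational equation gives

$$\|(\delta\mathbf y,\varepsilon\,\delta\dot{\mathbf y})(t)\|\le Ce^{-t/\varepsilon}\|(\delta\mathbf y,\varepsilon\,\delta\dot{\mathbf y})(0)\|.\tag{5}$$

**Definition 3.** A *level family* is a family of gaits $\mathcal O_\nu$ with embeddings, for small $\nu\ge0$, such that $\mathcal O_\nu$ has landing speed $\nu$ and $\mathcal O_0$ is level. The gait, its period $T$, the map $\boldsymbol\psi$ and the curve $\Gamma$ depend smoothly on $\nu$.

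### C. Stability and Robustness

A gait is *exponentially stable with overshoot $M$* if, for some $\alpha>0$,

$$\|\mathbf x(t)\|_{\mathcal O}\le Me^{-\alpha t}\|\mathbf x(0)\|_{\mathcal O}$$

for all initial states near $\mathcal O$ with $h>0$ [7]. Exponential input-to-state stability reduces to this property when the input is zero.

Let $\boldsymbol\Phi$ be the closed-loop transition matrix from $\mathbf x^+$ to $\mathbf x^-$. For $\nu>0$ the saltation matrix is

$$\boldsymbol\Sigma=D\boldsymbol\Delta+\nu^{-1}\mathbf w\nabla h^\top.$$

The product $\boldsymbol{\Phi\Sigma}$ fixes $\mathbf f^-$. Its eigenvalues modulo $\mathbf f^-$, the *multipliers*, are those of the linearized Poincaré map. The gait is exponentially stable exactly when they lie in the open unit disc [4], [7].

**Definition 4.** An *impact error of size $\varrho$* replaces the guard function and the reset, near $\mathbf x^-$, by

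$$h+\mathbf e^\top(\mathbf x-\mathbf x^-)\quad\text{and}\quad\boldsymbol\Delta+\mathbf E(\mathbf x-\mathbf x^-),$$

where $\|\mathbf e\|,\|\mathbf E\|\le\varrho$ and $\mathbf e^\top\mathbf f^-=0$. The *margin* of a feedback is the supremum of the $\varrho$ for which the gait is exponentially stable under all such errors. It is zero if there is no such $\varrho$.

These errors change neither the gait nor its landing speed. They change the saltation matrix to

$$\boldsymbol\Sigma'=D\boldsymbol\Delta+\mathbf E+\nu^{-1}(\mathbf w+\mathbf E\mathbf f^-)(\nabla h+\mathbf e)^\top.\tag{6}$$

## III. From Level Embeddings to Fragile Gaits

### A. Level Gaits Graze the Ground

**Lemma 1.** *Every gait satisfies*

$$\nu\le\|\mathbf v\|\le m\|\mathbf W\|\sqrt{1+\kappa^2}\,(\dot p_z^+-\dot p_z^-).$$

*A level gait has $\mathbf v=0$ at landing, $d\mathbf q(\mathbf w)=0$ and $d\sigma(\mathbf w)=mg\ell^-$. In particular, $\mathbf w\notin\mathbb R\mathbf f^+$.*

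*Proof.* The inequality follows from (2) and the friction cone. For a level gait its right side is zero. Then (3) gives $d\mathbf q(D\boldsymbol\Delta\mathbf f^-)=DR\,\dot{\mathbf q}^-=\dot{\mathbf q}^+$, so $d\mathbf q(\mathbf w)=0$.

Differentiating the second identity in (3) along the gait gives $d\sigma(D\boldsymbol\Delta\mathbf f^-)=mgp^-$. On the other hand, $d\sigma(\mathbf f^+)=mg(p^--\ell^-)$. Finally, $d\mathbf q(\mathbf f^+)\ne0$ because $\sigma(\mathbf x^+)=\sigma(\mathbf x^-)\neq0$. ∎

Thus fidelity to the constant-height assumption forces a small landing speed. A small landing speed in turn converts height errors into much larger timing errors.

**Theorem 1.** *If a locally Lipschitz feedback generates a gait and makes it exponentially stable with overshoot $M$, then*

$$M\nu\ \ge\ \|\nabla h\|\operatorname{dist}(\mathbf w,\mathbb R\mathbf f^+)-\nu\|D\boldsymbol\Delta\|.\tag{7}$$

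*Hence no such feedback exists for a level gait, and $M\ge c/\nu$ in a level family for small $\nu>0$.*

*Proof.* For small $\tau>0$, move $\mathbf x^*(T-\tau)$ along $\nabla h$ until it reaches $\mathcal S$. This gives

$$\mathbf x_\tau=\mathbf x^*(T-\tau)-\nu\tau\,\nabla h/\|\nabla h\|^2+O(\tau^2),\qquad \|\mathbf x_\tau\|_{\mathcal O}\le\nu\tau/\|\nabla h\|+O(\tau^2).$$

Since $\log h\to-\infty$ at the end of the step, $-\dot h/h\to\infty$ along some sequence $\tau\to0$. The move changes $\dot h$ by $O(h)$, so $\dot h(\mathbf x_\tau)<0$ along this sequence. Solutions starting arbitrarily near $\mathbf x_\tau$, with $h>0$, therefore land at $\mathbf x_\tau$. It follows that $\|\boldsymbol\Delta(\mathbf x_\tau)\|_{\mathcal O}\le M\|\mathbf x_\tau\|_{\mathcal O}$.

Now expand

$$\boldsymbol\Delta(\mathbf x_\tau)=\mathbf x^+-\tau\big(\mathbf f^++\mathbf w+\nu D\boldsymbol\Delta\nabla h/\|\nabla h\|^2\big)+O(\tau^2).$$

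The arc $\mathcal O$ is embedded, with tangent $\mathbf f^+$ at $\mathbf x^+$. So

$$\|\boldsymbol\Delta(\mathbf x_\tau)\|_{\mathcal O}\ge\tau\big(\operatorname{dist}(\mathbf w,\mathbb R\mathbf f^+)-\nu\|D\boldsymbol\Delta\|/\|\nabla h\|\big)-O(\tau^2).$$

Letting $\tau\to0$ proves (7). The remaining claims follow from Lemma 1 and continuity in $\nu$. ∎

### B. The Price in Gain

Write $\mathbf h_a=\partial h/\partial\mathbf q_a(\mathbf x^-)$, a row vector. For a level family, define at $\nu=0$

$$\beta_0=\mathbf h_a\,d\mathbf y(\mathbf w)=-mg\ell^-\,\mathbf h_a\,\boldsymbol\psi_\sigma(\mathbf x^+),\tag{8}$$

where the second equality uses Lemma 1. This number measures how the joint error left by one late landing changes the foot height at the next.

**Theorem 2.** *Consider a level family with $\beta_0\ne0$.*

*(a) For all sufficiently small $\varepsilon$, the gait $\mathcal O_0$ is not Lyapunov stable under $\mathbf k_\varepsilon$.*

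*(b) Given $\delta>0$, the following holds for all sufficiently small $\varepsilon,\nu>0$. Under $\mathbf k_\varepsilon$, the gait $\mathcal O_\nu$ is exponentially stable if*

$$T/\varepsilon\ge\log(2|\beta_0|/\nu)+\delta.$$

*It has a multiplier outside the unit circle if $T/\varepsilon\le\log(2|\beta_0|/\nu)-\delta$.*

*(c) For small $\nu>0$, every RES-CLF controller with $T/\varepsilon\ge\log(1/\nu)+C$ makes $\mathcal O_\nu$ exponentially stable.*

*Proof.* Use the scaled variables $(\delta\mathbf y,\varepsilon\,\delta\dot{\mathbf y})$. In them, one step of $\mathbf k_\varepsilon$ acts by

$$e^{-T/\varepsilon}\big(\mathbf L+O(e^{-T/\varepsilon})\big),\qquad \mathbf L=\begin{bmatrix}2\mathbf I&\mathbf I\\-2\mathbf I&-\mathbf I\end{bmatrix}.\tag{9}$$

*(a)* At $\nu=0$, the covector $\nabla h^\top$ annihilates both $\mathbf f^-$ and the tangent of $\Gamma$. It therefore annihilates $\mathsf T_{\mathbf x^-}\mathcal M$. Since $h$ depends only on $\mathbf q=(q_1,\mathbf y+\boldsymbol\psi(\mathbf z))$, we get $\nabla h^\top=\mathbf h_a\,d\mathbf y$.

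Put $\mathbf b=\boldsymbol\Phi D\boldsymbol\Delta\mathbf f^-=\mathbf f^-+\boldsymbol\Phi\mathbf w$. By (9),

$$\beta:=\nabla h^\top\mathbf b=2e^{-T/\varepsilon}(\beta_0+O(\varepsilon)).$$

Fix $\varepsilon$ small enough that $\beta\neq0$. Constants in the rest of (a) may depend on $\varepsilon$.

Let $\varphi_t$ be the closed-loop flow, continued through $\mathcal S$. Write the $k$th impact state of a solution as $\mathbf x_k=\varphi_{\tau_k}(\mathbf x^-+\boldsymbol\xi_k)$, where $\mathbf x^-+\boldsymbol\xi_{k+1}=\varphi_T(\boldsymbol\Delta(\mathbf x_k))$.

If the solution stays close enough to $\mathcal O$, then all $\tau_k$ and $\boldsymbol\xi_k$ are as small as we wish. Indeed, its impacts occur near $\mathbf x^-$, so its steps start near $\mathbf x^+$. A step cannot end early, because the nominal solution avoids $\mathcal S$ before time $T$. It cannot end late, because the nominal solution leaves $\mathcal O$ after time $T$.

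Since $h(\mathbf x_k)=0$ and $\nabla h^\top\mathbf f^-=0$, Taylor's theorem gives

$$\nabla h^\top\boldsymbol\xi_k=O(\tau_k^2+\|\boldsymbol\xi_k\|^2),\qquad \boldsymbol\xi_{k+1}=\tau_k\mathbf b+O(\tau_k^2+\|\boldsymbol\xi_k\|).$$

Consider the cone

$$\mathcal C=\{\boldsymbol\xi\ne0:\ 2\|\mathbf b\|\,|\nabla h^\top\boldsymbol\xi|\ge|\beta|\,\|\boldsymbol\xi\|\}.$$

If $\boldsymbol\xi_k\in\mathcal C$, the first relation gives $\|\boldsymbol\xi_k\|\le C\tau_k^2$. The second then gives $\boldsymbol\xi_{k+1}=\tau_k\mathbf b+O(\tau_k^2)\in\mathcal C$. Hence

$$\|\boldsymbol\xi_{k+1}\|\ge c\|\boldsymbol\xi_k\|^{1/2}\ge2\|\boldsymbol\xi_k\|,$$

and the $\boldsymbol\xi_k$ cannot all stay small.

The initial states $\varphi_{-T/2}(\mathbf x^-+s\mathbf b)$ have $\boldsymbol\xi_0=s\mathbf b\in\mathcal C$, and they approach $\mathcal O$ as $s\to0$. So $\mathcal O_0$ is unstable.

*(b)* Both $\boldsymbol\Sigma$ and $\boldsymbol\Phi$ preserve tangency to $\mathcal M$. One multiplier is therefore $\lambda$. The others are the eigenvalues of the map induced on $\delta\mathbf Y$.

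Take representatives with $\delta\mathbf z=0$, for which $\nabla h^\top=\mathbf h_a\,d\mathbf y$. In scaled variables, $\boldsymbol\Sigma$ induces

$$O(1/\varepsilon)+\nu^{-1}\big(\mathbf G+O(\varepsilon+\nu)\big),\qquad \mathbf G=\begin{bmatrix}d\mathbf y(\mathbf w)\,\mathbf h_a&0\\0&0\end{bmatrix}_{\nu=0}.\tag{10}$$

Put $K=e^{-T/\varepsilon}/\nu$. As $(\varepsilon,\nu)\to0$, the product of (9) and (10) is $K(\mathbf{LG}+o(1))+o(1)$. The matrix $\mathbf{LG}$ has rank one and trace $2\beta_0$.

If $2|\beta_0|K\le e^{-\delta}$, continuity of the spectral radius gives stability. If $2|\beta_0|K\ge e^{\delta}$, dividing the product by $K$ shows that its spectral radius exceeds one.

*(c)* By (5) and (10), the induced map has scaled norm at most $Ce^{-T/\varepsilon}(1/\varepsilon+1/\nu)$. This is below one when the constant in the statement is large. ∎

### C. The Price in Robustness

Theorem 2 shows that gain restores nominal stability when $\nu>0$. We now show that it does not restore robustness. We need a coordinate that plays the role of the LIP's orbital energy.

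**Lemma 2.** *Along an embedded gait there is a smooth covector $\phi$ such that $(\delta\mathbf Y,\phi)$ are coordinates on the tangent space modulo $\dot{\mathbf x}^*(t)$. Under every feedback that generates the gait,*

$$\dot\phi=\boldsymbol\gamma(t)^\top\delta\mathbf y,\tag{11}$$

*where $\boldsymbol\gamma$ does not depend on the feedback. For a level gait, $\phi(\mathbf w)\neq0$.*

*Proof.* By (1) and (4), $\dot{\mathbf z}=\boldsymbol\zeta(\mathbf y,\dot{\mathbf y},\mathbf z)$ contains no torque. Evaluate the partial derivatives of $\boldsymbol\zeta$ along the gait. Solve

$$\dot{\mathbf a}=-\boldsymbol\zeta_{\mathbf z}^\top\mathbf a,\qquad \mathbf a(0)=(-\dot\sigma,\dot q_1)|_{\mathbf x^+}.$$

Then $\mathbf a\neq0$ and $\mathbf a^\top\dot{\mathbf z}^*\equiv0$. Define $\phi=\mathbf a^\top(\delta\mathbf z-\boldsymbol\zeta_{\dot{\mathbf y}}\delta\mathbf y)$. The common kernel of $\delta\mathbf Y$ and $\phi$ is $\mathbb R\dot{\mathbf x}^*$. Differentiation gives (11) with

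$$\boldsymbol\gamma^\top=\mathbf a^\top\big(\boldsymbol\zeta_{\mathbf y}+\boldsymbol\zeta_{\mathbf z}\boldsymbol\zeta_{\dot{\mathbf y}}-\tfrac{d}{dt}\boldsymbol\zeta_{\dot{\mathbf y}}\big).$$

By (4), the rows of $\boldsymbol\zeta_{\dot{\mathbf y}}$ are $-\mathbf D_{1a}/\mathcal I$ and $0$. For a level gait, Lemma 1 and (4) give, at $\mathbf x^+$,

$$\phi(\mathbf w)=mg\ell^-\big(\dot q_1+\dot\sigma\,\mathbf D_{1a}\boldsymbol\psi_\sigma/\mathcal I\big)=mg\ell^-\sigma/\mathcal I\ne0.\qquad∎$$

Call a level family *nondegenerate* if $\beta_0\ne0$ and $\boldsymbol\gamma\not\equiv0$ at $\nu=0$. The second condition says that the joints can influence $\phi$ during a step.

**Theorem 3.** *For a nondegenerate level family there are $c,C,\varepsilon_0>0$ such that the following hold for all small $\nu>0$.*

*(a) Every RES-CLF controller with $\varepsilon\le\varepsilon_0$ has margin at most $C\nu$. Every such controller has margin at least $c\nu$ once $\varepsilon$ is small enough, depending on $\nu$.*

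*(b) Every feedback that keeps $\mathcal M_\nu$ invariant has margin at most $C\sqrt\nu$, whatever its gain. Some such feedback has margin at least $c\sqrt\nu$.*

*(c) There are feedbacks that generate $\mathcal O_\nu$ and have arbitrarily large margin.*

The upper bounds come from an inequality that holds for all gaits with $\nu>0$ and all feedbacks that generate them.

**Lemma 3.** *Let $\mathbf P$ be the orthogonal projection onto $(\mathbf f^-)^\perp$. If the gait is exponentially stable under all impact errors of size $\varrho$, then*

$$\varrho\,\|\mathbf P\boldsymbol\Phi\mathbf w\|\le2n\nu,\qquad \varrho^2\,\|\mathbf f^-\|\,\|\mathbf P\boldsymbol\Phi\|\le2n\nu.\tag{12}$$

*Proof.* Stability gives $|\operatorname{tr}\boldsymbol{\Phi\Sigma}'|\le2n$. By (6), this trace is affine in $\mathbf e$ and affine in $\mathbf E$.

Take $\mathbf E=0$ and half the difference of the traces at $\pm\mathbf e$. This gives $|\mathbf e^\top\boldsymbol\Phi\mathbf w|\le2n\nu$. Next take a quarter of the alternating sum over $(\pm\mathbf e,\pm\mathbf E)$. This gives $|\mathbf e^\top\boldsymbol\Phi\mathbf E\mathbf f^-|\le2n\nu$. Maximizing over $\mathbf e\perp\mathbf f^-$ and $\mathbf E$ proves (12). ∎

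*Proof (of Theorem 3).* We work modulo $\dot{\mathbf x}^*$, in the coordinates of Lemma 2. Let $\mathbf m$ be the tangent to $\Gamma$ at $\mathbf x^-$ with $\phi(\mathbf m)=1$. It is bounded uniformly in $\nu$.

*Upper bounds.* If $\mathcal M$ is invariant, (11) shows that $\phi$ is conserved on its tangent spaces. Take a bounded $\boldsymbol\xi\in\mathsf T_{\mathbf x^+}\mathcal M$ with $\phi(\boldsymbol\xi)=1$. Then $\phi(\boldsymbol{\Phi\xi})=1$. Since $\phi(\mathbf f^-)=0$, we obtain $\|\mathbf P\boldsymbol\Phi\|\ge c$. The second inequality in (12) gives the upper bound in (b).

For RES-CLF controllers, (5) and (11) give, uniformly,

$$\boldsymbol{\Phi\xi}=\phi(\boldsymbol\xi)\,\mathbf m+O(\varepsilon\|\boldsymbol\xi\|).\tag{13}$$

By Lemma 2, $\|\mathbf P\boldsymbol\Phi\mathbf w\|\ge c$ for small $\varepsilon$ and $\nu$. The first inequality in (12) gives the upper bound in (a).

*Lower bound in (a).* Fix $\nu$. Suppose a sequence of feedbacks has $\boldsymbol{\Phi\xi}\to\pi(\boldsymbol\xi)\mathbf m$, where the covector $\pi$ agrees with $\phi$ on $\mathsf T_{\mathbf x^+}\mathcal M$. The limit of $\boldsymbol{\Phi\Sigma}'$ has rank at most one. We have $\nabla h^\top\mathbf m=0$ and $\phi(D\boldsymbol\Delta\,\mathbf m)=\lambda$. So its only possibly nonzero eigenvalue is

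$$\pi(\boldsymbol\Sigma'\mathbf m)=\lambda+\pi(\mathbf{Em})+\nu^{-1}\big(\pi(\mathbf w)+\pi(\mathbf E\mathbf f^-)\big)\,\mathbf e^\top\mathbf m.\tag{14}$$

Convergence is uniform over errors of a given size, and $|\lambda|$ is bounded away from one. By (13) we may take $\pi=\phi$. Then (14) is $\lambda+O(\varrho/\nu)$ for $\varrho\le1$, which proves (a).

*Realizing linear feedbacks.* Choose a smooth function $t(\mathbf x)$ that equals the nominal time on $\mathcal O$. For a smooth matrix $\mathbf K(t)$, impose

$$\ddot{\mathbf y}=\mathbf K(t(\mathbf x))\,\big(\mathbf Y,\ \phi_{t(\mathbf x)}[\mathbf x-\mathbf x^*(t(\mathbf x))]\big).$$

This static feedback generates the gait and linearizes to $\delta\ddot{\mathbf y}=\mathbf K(t)(\delta\mathbf Y,\phi)$. It keeps $\mathcal M$ invariant if the last column of $\mathbf K$ is zero. We may use piecewise smooth $\mathbf K$, since smoothing its jumps changes $\boldsymbol\Phi$ arbitrarily little.

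Fix $0<t_1<t_0<t_2<T$ with $\boldsymbol\gamma(t_0)\ne0$.

*Lower bound in (b).* At $\nu=0$, choose a smooth curve $\bar{\mathbf y}$ on $[0,t_2]$ such that $\bar{\mathbf Y}=(\bar{\mathbf y},\dot{\bar{\mathbf y}})$ satisfies

$$\bar{\mathbf Y}(0)=d\mathbf Y(\mathbf w),\qquad \bar{\mathbf Y}(t)\ne0\ \text{ for all }t,\qquad \int_0^{t_2}\boldsymbol\gamma^\top\bar{\mathbf y}\,dt=-\phi(\mathbf w).$$

Such a curve exists. The initial value is nonzero because $\beta_0\neq0$. A bump near $t_0$ fixes the integral. By Sard's theorem, adding a small generic constant to $\bar{\mathbf y}$, cut off near $t=0$, removes the zeros of $\bar{\mathbf Y}$. A further small bump restores the integral.

On $[0,t_2]$ impose

$$\delta\ddot{\mathbf y}=\ddot{\bar{\mathbf y}}\,\bar{\mathbf Y}^\top\delta\mathbf Y/\|\bar{\mathbf Y}\|^2,$$

and on $[t_2,T]$ use $\mathbf k_\varepsilon$. This keeps $\mathcal M_\nu$ invariant. As $\varepsilon\to0$, the argument for (13) gives $\boldsymbol{\Phi\xi}\to\pi(\boldsymbol\xi)\mathbf m$. Here $\pi(\boldsymbol\xi)$ is the value of $\phi$ at time $t_2$ along the variation that starts at $\boldsymbol\xi$.

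The covector $\pi$ is smooth in $\nu$, and $\pi(\mathbf w)=0$ at $\nu=0$ by construction. So $\pi(\mathbf w)=O(\nu)$, and (14) equals $\lambda+O(\varrho+\varrho^2/\nu)$. This lies in the unit disc for $\varrho\le c\sqrt\nu$.

*Part (c).* In the same way, choose a nowhere zero solution $\bar{\mathbf X}=(\bar{\mathbf Y},\bar\phi)$ of (11) on $[t_1,t_2]$. Let it start at $(0,1)$ and end with $\bar\phi=0$. On this interval take $\mathbf K=\ddot{\bar{\mathbf y}}\,\bar{\mathbf X}^\top/\|\bar{\mathbf X}\|^2$, and use $\mathbf k_\varepsilon$ before and after.

As $\varepsilon\to0$, the first stage maps every variation into the span of $(0,1)$. The second maps that span into $\{\phi=0\}$, and the third maps $\{\phi=0\}$ to zero. So $\boldsymbol\Phi\to0$ modulo the flow direction. For any fixed $\nu$ and $\varrho$, all multipliers tend to zero, uniformly over errors of size $\varrho$. ∎

**Remark 1.** The three classes produce the same nominal gait. The loss in (b) comes entirely from keeping the zero dynamics intact. These must carry the error $\phi$ through a whole step, to a landing that amplifies errors by $1/\nu$. The feedback in (c) removes $\phi$ before the foot lands.

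## IV. Application to Bipedal Walking

### A. Five-Link Biped

Each leg has two massless links of unit length, with point masses $\mu>0$ at the knee and the foot. The torso has mass $m_0$, inertia $I>0$ and absolute angle $\theta$. Its center of mass is at the hip. We take the nominal height $z_0=\sqrt3$. In the standing posture each leg link is then $30^\circ$ from the vertical, and both knees point forward.

### B. Hybrid Linear Inverted Pendulum

The HLIP has state $\mathbf r=(p,v)$ and a fixed period $T_0$. Its flow is $\dot{\mathbf r}=\mathbf{Ar}=(v,\omega^2p)$, with $\omega^2=g/z_0$. For a nominal step length $\ell^*$, the closed-loop step map is

$$\mathbf Q(\mathbf r)=e^{\mathbf AT_0}\big(\mathbf r-l_0(\mathbf r)\,\mathbf i\big),\qquad l_0(\mathbf r)=\ell^*+\mathbf k^\top(\mathbf r-\mathbf r^*).$$

Its fixed point is $\mathbf r^*=\tfrac{\ell^*}{2}\big(1,\ \omega\coth(\omega T_0/2)\big)$.

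Fix a gain $\mathbf k$ for which $D\mathbf Q$ is Schur stable and has a real eigenvalue $\lambda\notin\{0,e^{-\omega T_0}\}$. Such gains exist by pole placement. Let $\mathbf r_1$ be an eigenvector for $\lambda$ and put $\mathbf r(s)=\mathbf r^*+s\mathbf r_1$. Then $\mathbf Q(\mathbf r(s))=\mathbf r(\lambda s)$.

The eigenvector equation is $\mathbf r_1-(\mathbf k^\top\mathbf r_1)\mathbf i=\lambda e^{-\mathbf AT_0}\mathbf r_1$. Its second row lets us normalize

$$\mathbf r_1=\Big(\frac{\lambda\cosh\omega T_0-1}{\lambda\omega\sinh\omega T_0},\ 1\Big).$$

It follows that

$$\det[\mathbf{Ar}^*,\mathbf r_1]=\frac{\omega\ell^*(1+\lambda)}{2\lambda\sinh\omega T_0}\ne0,\qquad \mathbf k^\top\mathbf r_1\ne0.\tag{15}$$

The second claim holds because otherwise $\lambda$ would be an eigenvalue of $e^{\mathbf AT_0}$.

As in [1], we compare states through $\boldsymbol\Xi(p,v)=(q_1^0(p),mz_0v)$. Here $q_1^0(p)$ is the stance shank angle when the hip is at $(p,z_0)$. If $\boldsymbol\Omega$ is the return map of the HZD, the discrepancy on its section is $\mathbf d=\boldsymbol\Omega-\boldsymbol\Xi\circ\mathbf Q\circ\boldsymbol\Xi^{-1}$.

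### C. Embedding the HLIP

**Theorem 4.** *Let $\ell^*>0$ be sufficiently small, and then let $\mu>0$ be sufficiently small. The biped has a nondegenerate level family with $\mathbf d\equiv0$ for every $\nu$. On $\mathcal M_0$ we have $p_z\equiv z_0$ and $\theta\equiv0$. On $\mathcal O_\nu$ we have $\max|\dot p_z|=\Theta(\nu)$, and for $\nu>0$ the trailing foot lifts off with positive speed.*

*Proof.* **Coordinates.** Let $\boldsymbol\chi=(\ell,h,p_z,\theta)$. Near the standing posture, the stance thigh is not vertical and the knees are bent. So for small $\mu\ge0$, $(q_1,\boldsymbol\chi)$ are coordinates on configurations, and $\partial p/\partial q_1\neq0$. At $\mu=0$,

$$\sigma=m(p_z\dot p-p\dot p_z)+I\dot\theta.\tag{16}$$

Hence $(\mathbf z,\boldsymbol\chi,\dot{\boldsymbol\chi})$ determines the state. Moreover, $\dot{\mathbf z}$ is an analytic function of these variables and of $\mu$, including at $\mu=0$. When $\mu=0$, $p_z\equiv z_0$ and $\theta\equiv0$, this equation is the LIP transported by $\boldsymbol\Xi$, whatever the swing foot does.

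**One step.** Let $\mathbf X(s,l)\in\mathcal S$ be the state with

$$\mathbf z=\boldsymbol\Xi(\mathbf r(s)),\quad \boldsymbol\chi=(l,0,z_0,0),\quad \dot p_z=\dot\theta=0,\quad \mathbf v=-\nu\mathbf{Wj}/W_{22}.$$

Its landing speed is $\nu$, and by (2) its impulse is vertical. For $\nu=0$ the reset only swaps the legs, which also makes sense at $\mu=0$.

Given $(s,l,l',T')$, start from $\boldsymbol\Delta(\mathbf X(s,l))$. Let $\boldsymbol\chi$ follow the cubic on $[0,T']$ that joins its initial value and rate to those of $\mathbf X(\lambda s,l')$. Add $\ell^*\tau^2(1-\tau)^3$ to $h$, where $\tau=t/T'$. Integrate $\mathbf z$ and set

$$\mathcal G(s,l,l',T')=\mathbf z(T')-\boldsymbol\Xi(\mathbf r(\lambda s)).$$

We seek functions $l(s)$ and $T(s)$ with

$$\mathcal G\big(s,l(s),l(\lambda s),T(s)\big)=0.\tag{17}$$

Work in the Banach space of bounded holomorphic functions on a small disc that are real on the real axis. Composition with $s\mapsto\lambda s$ is a bounded linear operator there. So (17) is an analytic equation on this space.

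At $\mu=\nu=0$, $\mathcal G$ does not depend on $l'$, and $l(s)=l_0(\mathbf r(s))$, $T(s)=T_0$ is a solution. The derivative with respect to $(l,T)$ is multiplication by

$$D\boldsymbol\Xi\;e^{\mathbf AT_0}\,[-\mathbf i,\ \mathbf A(\mathbf r(s)-l(s)\mathbf i)].$$

At $s=0$ the last factor has determinant $\omega^2\ell^*/2$, so the operator is invertible on a small disc. The implicit function theorem solves (17) for $\nu=0$ and small $\mu$, and the derivative remains invertible. Fix such a $\mu>0$. A second application solves (17) for small $\nu$, analytically in $\nu$.

**The manifold.** Call the resulting steps $\mathbf x(t,s)$, and continue them slightly past their ends. They satisfy (1), so they are solutions of the FOM. Let $\mathcal M_\nu$ be their union for small $s$, and let $\mathcal O_\nu$ be the step $s=0$.

At $\mu=\nu=0$ we have $\mathbf z(t,s)=\boldsymbol\Xi(e^{\mathbf A(t-T_0)}\mathbf r(\lambda s))$. By (15), the map $(t,s)\mapsto\mathbf z$ is nonsingular along $s=0$. Also $q_1$ is strictly monotone there. So $\mathcal M$ is a graph over $\mathbf z$, which defines $\boldsymbol\psi$. By (16), $\mathcal I=mz_0\,\partial p/\partial q_1\ne0$. These properties persist for small $\mu$ and $\nu$.

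The curve $\Gamma=\{\mathbf X(s,l(s))\}$ is transverse to the flow, and $\boldsymbol\Delta$ maps it to $\{\mathbf x(0,s)\}\subset\mathcal M_\nu$. By (17), its return map is $s\mapsto\lambda s$. This is exactly the statement $\mathbf d\equiv0$.

On $\mathcal M_0$, $p_z$ and $\theta$ are constant. Smoothness in $\nu$ gives $\max|\dot p_z|=O(\nu)$, and Lemma 1 gives the matching lower bound once the contact conditions are checked.

**Contact conditions.** At $\mu=\nu=0$ the ground force is $m(\omega^2p,g)$. It lies strictly inside the friction cone for small $\ell^*$. Also $\sigma(\mathbf x^-)>0$. Both facts persist.

To find the lift-off speed $\nu^+$, number the masses $0,\dots,4$ from the landing foot to the trailing foot. Let $M_i$ be their values, and let $\mathbf u_i$ be the unit vector from mass $i-1$ to mass $i$. The compressive impulses $\iota_1,\dots,\iota_4$ in the links solve a positive definite tridiagonal system. Its off-diagonal entries are $-\mathbf u_i^\top\mathbf u_{i+1}/M_i$, and its right side is $(\mathbf u_1^\top\mathbf F/\mu,0,0,0)$.

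By Cramer's rule, $\iota_4$ has the sign of

$$(\mathbf u_1^\top\mathbf F)(\mathbf u_1^\top\mathbf u_2)(\mathbf u_2^\top\mathbf u_3)(\mathbf u_3^\top\mathbf u_4).$$

Near standing and for $\nu>0$, these factors have signs $+,+,-,+$. The trailing foot acquires the velocity $\iota_4\mathbf u_4/\mu$, and $\mathbf u_4$ points downward. So $\nu^+>0$ for $\nu>0$, while $\nu^+=0$ for $\nu=0$. Therefore

$$h=\ell^*\tau^2(1-\tau)^3+T(s)\big[\nu^+\tau(1-\tau)^2+\nu\tau^2(1-\tau)\big]\tag{18}$$

is positive for $0<\tau<1$ and has an isolated zero at $\tau=1$. This completes the conditions of Definitions 1–3.

**Nondegeneracy.** Both $\beta_0$ and $\boldsymbol\gamma$ are continuous in $\mu$ at $\mu=0$, so we check them there.

At $\mathbf x^+$, vary $\sigma$ on $\mathcal M$ with $q_1$ fixed. The stance leg and the torso do not move. The label $s$ changes at a nonzero rate, because $\dot q_1\ne0$. The swing foot is at rest at lift-off, and its position there changes with $s$ at the rate $-(\mathbf k^\top\mathbf r_1)\mathbf i\ne0$.

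Let $\mathbf J_+$ and $\mathbf J_-$ be the swing-leg Jacobians at lift-off and at landing. By (8), $\beta_0$ is a nonzero multiple of $\mathbf j^\top\mathbf J_-\mathbf J_+^{-1}\mathbf i$. The leg has the same knee angle at both instants. So $\mathbf J_-\mathbf J_+^{-1}$ is a rotation through the angle $2\arctan(\ell^*/2z_0)$, and $\beta_0\ne0$.

Next take a variation that starts at zero and has $\delta p_z\equiv0$. Let $\delta\theta\ge0$ be a nonzero bump, and let the swing foot follow $\mathcal M$. By (1) and (16),

$$\tfrac{d}{dt}\big(v\,\delta\sigma-mgp\,\delta p-\omega^2Ip\,\delta\theta\big)=-\omega^2Iv\,\delta\theta .$$

The bracket vanishes on $\dot{\mathbf x}^*$, and $v>0$ throughout the step. After the bump, the variation is therefore tangent to $\mathcal M$ but not parallel to $\dot{\mathbf x}^*$. Thus $\phi$ has changed, and $\boldsymbol\gamma\not\equiv0$. ∎

### D. Analysis

Take $\nu=0$ and restrict the state space to a neighborhood of the gait. Every hypothesis of [1, Thm. 2] then holds:

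- $\mathcal M_0$ is a hybrid invariant graph over $\mathbf z$;
- $V_\varepsilon$ is an RES-CLF, and $\mathbf k_\varepsilon$ is a smooth controller for it;
- the HLIP is exponentially stable and shares its fixed point with the HZD;
- the discrepancy is zero.

Yet by Theorem 2(a), the gait is Lyapunov unstable for all small $\varepsilon$.

The instability is not caused by missed steps. By (18) the foot height changes sign at landing, so nearby solutions do land. The impact sequences in the proof therefore show that the fixed point of the Poincaré map is unstable as well. By Theorem 1, no other locally Lipschitz feedback restores exponential stability of the orbit.

One could exclude the example by requiring $\dot h<0$ on $\mathcal S$. By Lemma 1, that would exclude every level gait, and so every hybrid invariant embedding of an admissible gait at constant height. None of this contradicts the simulations in [1], which use PD control and replanning and do not enforce invariance exactly.

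For $\nu>0$ the gait is transversal, and Theorems 2 and 3 apply. The discrepancy is zero along the whole family, while the required rate diverges and the margin vanishes. So $\mathbf d$ alone can bound neither quantity.

## V. Conclusion

For planar point-foot bipeds with rigid impacts, the constant-height assumption of the LIP is incompatible with exponential stability under locally Lipschitz feedback. In nondegenerate families that approach it with landing speed $\nu$, the RES-CLF considered here needs a rate of order $\log(1/\nu)$. The best margin compatible with an invariant embedding is of order $\sqrt\nu$. A stability guarantee for layered control must therefore account for the landing speed as well as the step-to-step discrepancy. It remains open how compliant contact or a finite double-support phase changes these exponents.
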